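\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\EM}{\mathit{EM}}
\newcommand{\PG}{\mathit{PG}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The Price of a Close Game:\\ Optimal Serving Rules for Win-by-One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In service sports, the Catch-Up Rule (\textit{CR}) gives the same win probabilities as the Standard Rule (\textit{SR}) and, when serving is an advantage, closer scores. We ask how much more an arbitrary serving rule can achieve in a Win-by-One game with independent points. If roles are assigned by a coin toss, no rule makes the stronger player more likely to win than \textit{SR} and \textit{CR} do. But a very small sacrifice buys a much closer game. When both players win more than half their serves, a rule that may change win probabilities by $\eps$ can hold the expected winning margin to order $\log(1/\eps)$, whereas under \textit{CR} it grows without bound with the target score. We find the best constant as games become long and $\eps$ tends to zero, not too fast, both for arbitrary rules and for rules that are strategy-proof whenever serving is an advantage. The two constants differ exactly when the players are unequal. As an application, the balanced trial for selecting the better of two Bernoulli treatments is admissible for every odd sample size and inadmissible for every even sample size of at least four.
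\end{abstract}

\section{Introduction}

In volleyball, badminton, and squash, each point begins with a serve, and a rule must say who makes it. The choice of rule affects who wins, how close the score is, and whether a player might gain by losing a point on purpose. Brams, Ismail, Kilgour, and Stromquist \cite{brams} compared the following rules on these three counts:
\begin{itemize}
\item the Standard Rule (\textit{SR}), under which the winner of a point serves next;
\item the Catch-Up Rule (\textit{CR}), under which the loser of a point serves next;
\item two Trailing Rules (\textit{TRa} and \textit{TRb}), under which whoever is behind serves.\footnote{At a tie, \textit{TRa} gives the serve to the player who had been ahead and \textit{TRb} to the player who had been behind. The first is the behind-first mechanism of \cite{anbarci}.}
\end{itemize}
They recommended \textit{CR}. It is strategy-proof, it preserves the win probabilities of \textit{SR}, and it lengthens games when serving is an advantage. In their calculations the Trailing Rules lengthened games further, but they changed the odds, and \textit{TRb} could be manipulated.

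There are many other rules, since the server could depend on the whole history of play. There is also much room for improvement. In a game to $k+1$ points, the expected winning margin under \textit{CR} is of order $\sqrt{k}$ between equal players and of order $k$ between unequal ones. Must a much closer game come with noticeably different odds, or with an incentive to lose points?

In this paper we consider all serving rules. We keep the model of \cite{brams}, in which each player has a fixed probability of winning a point on serve and points are independent. We treat only Win-by-One, in which the first player to reach the target wins.

We begin with an exact formula for the effect of any rule on the odds. It shows that \textit{SR} and \textit{CR} are as accurate as a rule can be: if roles are assigned by a coin toss, no rule gives the stronger player a better chance, at any pair of skill levels (Theorem 1).

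We then determine how much closeness can be bought with a little accuracy. Suppose that both players win more than half their serves. Adding one clause to \textit{CR}, that a player who is $L$ or more points behind serves, keeps the expected lead below $L$ plus a constant throughout a game of any length. It changes the odds by an amount exponentially small in $L$, and it gives no incentive to lose (Theorem 2).

Our main result, Theorem 3, gives the exact rate of exchange in long games. If win probabilities may change by $\eps$, the least possible expected margin is asymptotic to $\log(1/\eps)/\kappa$ for an explicit constant $\kappa$. This holds as $\eps\to0$, provided that $\log(1/\eps)$ is of smaller order than the margin under \textit{CR}. A single rule, which is not told the players' skills, attains the bound for every pair of players. We obtain the same kind of result for rules that are strategy-proof whenever serving is an advantage. Their constant is found by treating the stronger player as if he served only as well as the weaker one.

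Finally, a serving rule can be read as a way of allocating observations between two treatments. This leads to Theorem 4, on whether adaptive allocation can improve on a balanced trial for all success probabilities at once.

\section{Probability of Winning}

Players $A$ (``he'') and $B$ (``she'') play a Best-of-$N$ game, where $N=2k+1$. A server who wins the point \emph{holds}, and one who loses it \emph{faults}. Player $A$ holds with probability $p$ and $B$ with probability $q$, where $0<p,q<1$. Serving is an advantage when $p+q>1$.

A \emph{history} $h_t$ lists the servers and results of the first $t$ points. We write $x_t$ and $y_t$ for the scores of $A$ and $B$, $a_t$ and $b_t$ for their numbers of serves, and $d_t=x_t-y_t$ for $A$'s lead. A \emph{rule} $R$ assigns to each history, including the empty one, a probability that $A$ serves next. It may depend on $k$ but not on $p$ or $q$. The game ends at the time $\tau$ when a player reaches $k+1$ points. It is convenient to let play go on until all $N$ points have been played, which does not change the winner.

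Let $Pr_R(p,q)$ be the probability that $A$ wins. Under \textit{SR} and \textit{CR}, $A$ serves first. We use the following known fact, due to Kingston \cite{kingston} and Anderson \cite{anderson} for \textit{SR} and proved for \textit{CR} in \cite[Theorem 1]{brams}.

\medskip
\noindent\textbf{Fact.} \emph{Both $Pr_{SR}(p,q)$ and $Pr_{CR}(p,q)$ equal the probability that $A$ wins a majority of the points when he serves exactly $k+1$ times and $B$ serves exactly $k$ times.}
\medskip

For $p>q$, define the \emph{accuracy} of $R$ by
\[ \Acc_R(p,q)=\tfrac12\left[Pr_R(p,q)+1-Pr_R(q,p)\right]. \]
This is the probability that the stronger player wins when a fair coin decides who plays the role of $A$.

Consider Best-of-3. From \cite[Table 1]{brams}, $Pr_{SR}=2p-p^2-2pq+2p^2q$ and $Pr_{TRb}=p+p^2-p^3-pq^2$. Hence
\[ \Acc_{SR}-\Acc_{TRb}=\tfrac12(p-q)(p+q-1)^2. \]
The square is unexpected. When $p+q>1$, \textit{TRb} helps the player who is behind, and a loss of accuracy is natural. When $p+q<1$, it helps the leader, and accuracy still falls. We will show that every rule behaves in this way.

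Say that a serve has \emph{order} $\ell$ if the server has already served $k+\ell$ times. The \emph{excess serves} are those beyond the allowances in the Fact: $A$'s serves of order $\ell\ge1$ and $B$'s serves of order $\ell\ge0$. The \emph{weight} of an excess serve made at score $(x,y)$ is the probability that $2k-x-y$ serves by the opponent would take the score from $(x,y)$ to $(k,k)$.\footnote{This is the importance of the point in the sense of Morris \cite{morris}, computed as if the opponent were to serve all later points.} It is positive exactly when the game is still undecided. Let $X^A_\ell(p,q)$ and $X^B_\ell(p,q)$ be the expected weights of $A$'s and $B$'s serves of order $\ell$, where a serve that is never made has weight zero. Put
\[ \rho=\frac{p(1-p)}{q(1-q)},\qquad\text{so that}\qquad 1-\rho=\frac{(p-q)(p+q-1)}{q(1-q)}. \]

\begin{theorem}
For every $k\ge0$, every rule $R$, and all $0<q<p<1$,
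\begin{equation}\label{loss}
\Acc_{SR}(p,q)-\Acc_R(p,q)=\frac{p+q-1}{2}\sum_{\ell\ge1}(1-\rho^\ell)\left[X^B_\ell(p,q)+X^A_\ell(q,p)\right].
\end{equation}
In particular, $\Acc_R(p,q)\le\Acc_{SR}(p,q)$. If $p+q\ne1$, equality holds if and only if, with probability one, neither player serves more than $k+1$ times before the game ends.
\end{theorem}

\begin{proof}
For a history $h$ with serve counts $a$ and $b$, let $V(h)$ be $A$'s probability of winning if the remaining points are served according to the following plan. If $a\le k+1$ and $b\le k$, then $A$ serves $k+1-a$ of them and $B$ serves $k-b$. If $a>k+1$, then $B$ serves them all. If $b>k$, then $A$ serves them all. By the Fact, $V(h_0)=Pr_{SR}$, while $V(h_N)$ is the indicator that $A$ wins.

A serve that is not an excess serve belongs to the plan, so it leaves $V$ unchanged in expectation. An excess serve by $A$ replaces a planned serve by $B$. It raises $A$'s chance of winning that point by $p-(1-q)$, and so it raises the expectation of $V$ by $p+q-1$ times its weight. An excess serve by $B$ has the opposite effect. Therefore
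\begin{equation}\label{telescope}
Pr_R(p,q)-Pr_{SR}(p,q)=(p+q-1)\Big[\sum_{\ell\ge1}X^A_\ell(p,q)-\sum_{\ell\ge0}X^B_\ell(p,q)\Big].
\end{equation}

Now $X^A_\ell$ is a sum over sequences of $2k$ points that end at $(k,k)$ and in which $A$ serves $k+\ell$ times. Each sequence contributes the probability of its results, times a coefficient that does not depend on $p$ or $q$. Suppose that $B$ has $i$ holds and $j$ faults in such a sequence. Then $i+j=k-\ell$, and $A$ has $k-j=i+\ell$ holds and $k-i=j+\ell$ faults. The probability of the results is
\[ \big(p(1-p)\big)^\ell\,(pq)^i\,\big((1-p)(1-q)\big)^j. \]
Only the first factor changes when $p$ and $q$ are interchanged. Thus $X^A_\ell(p,q)=\rho^\ell X^A_\ell(q,p)$, and in the same way $X^B_\ell(q,p)=\rho^\ell X^B_\ell(p,q)$. Subtracting \eqref{telescope} at $(p,q)$ from \eqref{telescope} at $(q,p)$ and halving gives \eqref{loss}. The remaining claims follow because $1-\rho^\ell$ has the sign of $p+q-1$.
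\end{proof}

That rules with at most $k+1$ serves per player are equally accurate is essentially known. It follows from Anderson's argument, and Bechhofer and Kulkarni \cite{bechhofer} found its counterpart for selecting the best of several Bernoulli populations; see also \cite{kulkarni}. Theorem 1 shows that every other rule is less accurate, off the line $p+q=1$. This is so even for a rule designed with knowledge of the two skill levels, as long as it is not told which player has which. By contrast, Meyer \cite{meyer} showed that favoring the leader can improve selection in a model of promotion contests. There the organizer is not required to choose by a count of points.

\section{The Capped Catch-Up Rule}

We use two measures of closeness. Let $D_t=|d_{\min(t,\tau)}|$ be the \emph{gap} on the scoreboard after $t$ points, frozen when the game ends. The \emph{winning margin} is $M=D_N$. The \emph{expected margin} and the \emph{peak gap} are
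\[ \EM=\E[M]\qquad\text{and}\qquad \PG=\max_{t\le N}\E[D_t]. \]
Since $\tau=2k+2-M$, minimizing $\EM$ is the same as maximizing the expected length of a game. A small peak gap means that the game is close at every stage. The length formulas in \cite{brams} show that under \textit{CR}, $\EM$ is of order $\sqrt k$ if $p=q$ and of order $k$ otherwise.\footnote{If $A$ would hold $n$ of his first $k+1$ serves and $B$ would hold $m$ of her first $k$, the conditional expected margin is $(n-m)(k+2)/(n+1)$ when $n>m$, and $(m-n+1)(k+1)/(m+1)$ when $n\le m$.}

A rule is \emph{strategy-proof at} $(p,q)$ if, after every history and choice of server, each player's probability of winning the game is at least as large after winning the next point as after losing it. We call a rule \emph{strategy-proof} if this holds whenever $p+q\ge1$.

Under \textit{CR} the serve changes hands exactly when the server holds. So $A$ serves when he has held no more often than $B$, and $B$ serves otherwise. We keep this description and add a cap $L\ge1$.
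\begin{itemize}
\item Capped Catch-Up Rule ($CR_L$): A player who is behind by $L$ or more points serves. Otherwise the player with fewer holds serves, and $A$ serves if the holds are equal.
\end{itemize}
If the cap gives $B$ some serves out of turn, she may accumulate more holds than $A$. He then serves whenever his lead is below $L$, until he has caught up in holds. Her extra serves are a loan, which he can call in when he needs it. The Trailing Rules keep no such account.

\begin{theorem}
For all $k$ and $L$, the rule $CR_L$ is strategy-proof whenever $p+q\ge1$. If $p,q\ge s>\frac12$ and $r=(1-s)/s$, then
\[ |Pr_{CR_L}(p,q)-Pr_{SR}(p,q)|\le r^L\qquad\text{and}\qquad \EM\le\PG\le L+\frac{2r}{1-r}. \]
\end{theorem}

The proof is in the Appendix. To illustrate, suppose that both players hold with probability at least $\frac34$, and take $L=4$. No win probability moves by more than $\frac1{81}$, and the expected gap never exceeds 5 points, however long the game and however unequal the players.

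\section{The Closest Possible Games}

\subsection{Expected Margin and Peak Gap}

Call a rule \emph{$\eps$-neutral} if $|Pr_R(p,q)-Pr_{SR}(p,q)|\le\eps$ for all $0<p,q<1$. Call it \emph{$\eps$-accurate} if $\Acc_R(p,q)\ge\Acc_{SR}(p,q)-\eps$ for all $0<q<p<1$. Every $\eps$-neutral rule is $\eps$-accurate. Our constructions have the stronger property, and our lower bounds assume only the weaker one.

For $\frac12<u<1$ and $v\ge1$, let $\kappa(u,v)$ be the positive solution of
\begin{equation}\label{kappa}
(1-u)e^{\kappa}+ue^{-v\kappa}=1.
\end{equation}
There is exactly one, because the left side is convex and unbounded, and it equals 1 with negative slope at $\kappa=0$. It is the Lundberg exponent of classical ruin theory for a walk with steps $+1$ and $-v$. It is continuous and strictly increasing in $u$, and $\kappa(u,1)=\log\frac{u}{1-u}$.

\begin{theorem}
Let $k\to\infty$ and $\eps=\eps(k)\to0$, with $\lambda=\log(1/\eps)=o(k)$. For $p,q\in(\frac12,1)$, put $s=\min(p,q)$, $w=s/(1-s)$, and
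\[ u=\begin{cases}\max(p,q)&\text{for the class of all rules,}\\ \min(p,q)&\text{for the class of strategy-proof rules.}\end{cases} \]
The following hold in each of the two classes.
\begin{enumerate}
\item[(a)] For large $k$ there is a deterministic $\eps$-neutral rule, depending only on $k$ and $\eps$, such that for every fixed $p,q\in(\frac12,1)$,
\[ \EM\le(1+o(1))\frac{\lambda}{\kappa(u,w)}\qquad\text{and}\qquad \PG\le(1+o(1))\frac{\lambda}{\kappa(u,1)}. \]
\item[(b)] Fix $p,q\in(\frac12,1)$, and if $p=q$ assume that $\lambda=o(\sqrt k)$. Every sequence of $\eps$-accurate rules, randomized or not, satisfies
\[ \EM\ge(1-o(1))\frac{\lambda}{\kappa(u,w)}\qquad\text{and}\qquad \PG\ge(1-o(1))\frac{\lambda}{\kappa(u,1)}. \]
\end{enumerate}
\end{theorem}

The conditions on $\lambda$ say that it is of smaller order than the margin under \textit{CR}. Some such condition is needed in (b), since \textit{CR} is $\eps$-accurate for every $\eps$.

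The proof is in the Appendix. The rule in (a) spends a short opening stage estimating $p$ and $q$, and then uses caps that vary with the number of points left. The trailing player gets the serve whenever the leader could lose the point and still be almost sure to win by serving from then on.

For (b) with unequal players, the stronger player must win almost always, so he needs a lead that can survive a late run of bad luck. Equal players are harder, because neither is entitled to win and errors in opposite directions might cancel. Here Theorem 1 is essential. A game between equals is seldom close near the end unless one player has made many excess serves, and \eqref{loss} shows that the costs of those serves cannot cancel.

\subsection{Incentive Compatibility}

Take $p=\frac34$ and $q=\frac23$, so that $w=2$. Then \eqref{kappa} can be solved by hand. Table 1 gives the constants and, in parentheses, $(\log10)/\kappa$, the asymptotic cost in points of each tenfold reduction in $\eps$.

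\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
 & Expected margin & Peak gap\\ \hline\hline
All rules & $\log\frac{3+\sqrt{21}}{2}$ \ (1.73) & $\log3$ \ (2.10)\\ \hline
Strategy-proof rules & $\log(1+\sqrt3)$ \ (2.29) & $\log2$ \ (3.32)\\ \hline
\end{tabular}
\caption{The constant $\kappa$ in Theorem 3 for $p=\frac34$ and $q=\frac23$.}
\end{table}

Why does strategy-proofness cost anything? A very strong server is safe with a small lead, so an unrestricted rule that has observed his strength allows him only a small one. But a weaker server who had the same good start would then want to lose some points, in order to look weaker and be allowed a larger lead. A strategy-proof rule must therefore protect anyone who is even slightly stronger than the opponent. For equal players the two constants agree, and strategy-proofness is asymptotically free.

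\section{The Fixed Rule of a Two-Treatment Trial}

Now let $A$ and $B$ be treatments with unknown success probabilities $p,q\in(0,1)$. A \emph{design} with sample size $N$ takes at most $N$ observations, possibly choosing treatments adaptively and at random, and then selects a treatment in any way it likes. Think of an observation as a serve and a success as a hold. Then \textit{SR} is play-the-winner sampling and \textit{CR} is play-the-loser sampling.

The \emph{balanced design} for $N=2n$ observes each treatment $n$ times and selects the one with more successes, breaking ties by a coin. For $N=2n-1$, a coin picks one treatment to be observed $n$ times, and that treatment is selected if and only if it has more successes. A design is \emph{admissible} if no design with the same sample size selects the better treatment with at least as high a probability for all $p\ne q$, and with a higher probability for some.

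\begin{theorem}
The balanced design is admissible for every odd $N$. For every even $N\ge4$ it is inadmissible: there is a design that is equally good when $p+q=1$ and strictly better for all other $p\ne q$.
\end{theorem}

The better design tosses one coin to choose between \textit{SR} and \textit{CR}, and another to choose the first server. It plays all $2n$ points and selects the treatment with more points. At a score of $n$--$n$ it selects the one with the higher observed success rate or, if the rates are equal, the one that reached $n$ first. For $N=4$ the gain is $\frac14|p-q|(p+q-1)^2$. The proof is in the Appendix.

Qin \cite{qin} asked whether balanced sampling can be improved uniformly, with performance measured by the exponential rate at which the error probability decays. Wang, Ariu, and Proutiere \cite{wang} proved that it cannot for two Bernoulli treatments. Imbens, Qin, and Wager \cite{imbens} proved that it can for three or more Gaussian treatments. Theorem 4 concerns the exact error probability for two Bernoulli treatments. Consistently with \cite{wang}, its improvement does not change the exponential rate.

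\section{Summary and Conclusions}

In Win-by-One with independent points, no serving rule is more accurate than \textit{SR} or \textit{CR}. This supports the recommendation of \cite{brams} to preserve the existing odds, since no change of rule can improve them for the stronger player once roles are assigned at random.

Preserving the odds only approximately, however, allows far closer games than \textit{CR} produces. When both players usually hold serve, a tolerance of $\eps$ brings the expected margin down to order $\log(1/\eps)$. In the range covered by Theorem 3 we have found the best constant, with and without strategy-proofness.

The optimal rules of Theorem 3 are asymptotic constructions, and we do not propose them for games to 11 or 21 points. The Capped Catch-Up Rule is simple enough to use, and its guarantees hold at every length. Under either kind of rule, it is the scoreboard that stays close; a spectator who also counts holds may see early on who is likely to win. We have not treated Win-by-Two, in which a rule can gain information by making a tiebreaker more likely. Finding the corresponding trade-off there is a natural next problem.

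\section{Appendix}

As in \cite{anderson,brams}, we may suppose that the results of each player's successive serves are drawn in advance. We use Hoeffding's inequality \cite{hoeffding} in its maximal form: if $S_j$ is the number of successes in the first $j$ of $n$ independent trials, then $\PP(\max_{j\le n}|S_j-\E S_j|\ge z)\le2e^{-2z^2/n}$.

\subsection{Theorem 2: Properties of Capped Rules}

For later use we allow the caps to vary. Note that $A$'s holds minus $B$'s holds equals $x_t-b_t$, which also equals $a_t-y_t$. A \emph{capped rule} is given by caps $L_A(t),L_B(t)\in\{1,2,\ldots,\infty\}$. After $t$ points, $B$ serves if $d_t\ge L_A(t)$, and $A$ serves if $-d_t\ge L_B(t)$. Otherwise $A$ serves if and only if $x_t\le b_t$.

Since $d_t=2x_t-t$, the server is a function of $(t,x,b)$. Let $W_t(x,b)$ be $A$'s probability of winning from that state. We define it for all integers $x$ and $b$ by backward recursion from $W_N=\mathbf 1\{x\ge k+1\}$.

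\begin{lemma}
If $p+q\ge1$, then $W_t(x,b)$ is nondecreasing in $x$, in $b$, and in the caps $L_A$, and it is nonincreasing in the caps $L_B$.
\end{lemma}

\begin{proof}
Define
\begin{align*}
(\cA F)(x,b)&=pF(x+1,b)+(1-p)F(x,b),\\
(\cB F)(x,b)&=(1-q)F(x+1,b+1)+qF(x,b+1).
\end{align*}
Then $W_t=\cA W_{t+1}$ where $A$ serves, and $W_t=\cB W_{t+1}$ where $B$ serves. Suppose that $F=W_{t+1}$ is nondecreasing in both arguments. Then so are $\cA F$ and $\cB F$, and we need only compare neighboring states with different servers. Raising $x$ can only move the serve from $A$ to $B$, and
\begin{equation}\label{switch}
(\cB F)(x+1,b)\ge F(x+1,b+1)\ge F(x+1,b)\ge(\cA F)(x,b).
\end{equation}
Raising $b$ can only move the serve from $B$ to $A$, and
\[ (\cA F)(x,b+1)-(\cB F)(x,b)=(p+q-1)\left[F(x+1,b+1)-F(x,b+1)\right]\ge0. \]
By induction, $W_t$ is nondecreasing in $x$ and $b$.

For the caps we use an interchange argument of a kind familiar from two-armed bandits \cite{berry}. Let $G_t=(\cA-\cB)W_{t+1}$, and let $\chi_t$ be the indicator of the states at which $A$ serves. Then
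\[ W_{t+1}=\cB W_{t+2}+\chi_{t+1}G_{t+1}=\cA W_{t+2}-(1-\chi_{t+1})G_{t+1}. \]
Apply $\cA$ to the first expression and $\cB$ to the second. Because $\cA\cB=\cB\cA$,
\[ G_t=\cA(\chi_{t+1}G_{t+1})+\cB\big((1-\chi_{t+1})G_{t+1}\big). \]
Since $G_{N-1}=(p+q-1)\mathbf 1\{x=k\}\ge0$, every $G_t$ is nonnegative.

Raising $L_A$ or lowering $L_B$ enlarges the set of states at which $A$ serves. Let $W'$ refer to the new rule, and assume that $W'_{t+1}\ge W_{t+1}$. Where the two rules agree, clearly $W'_t\ge W_t$. Elsewhere $W'_t=\cA W'_{t+1}\ge\cA W_{t+1}\ge\cB W_{t+1}=W_t$.
\end{proof}

\begin{lemma}
Let $\frac12<s<1$ and $r=(1-s)/s$.
\begin{enumerate}
\item[(a)] Suppose that $Y_t$ starts at a fixed integer $Y_0\le1$, takes steps of $\pm1$, and steps down with conditional probability at least $s$ whenever $Y_t\ge1$. Then $\PP(Y_t>j)\le r^j$ for all integers $t,j\ge0$.
\item[(b)] Let $p,q\ge s$ and $m\le k$. Condition on a history $h_m$ with $|d_m|\le L$, after which a player who is behind by $L$ or more always serves. Then $\E(D_t-L)^+\le2r/(1-r)$ for all $t\ge m$.
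\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cases $t=0$ and $j=0$ are trivial. If $j\ge1$ has the parity of $Y_t$, then by induction
\[ \PP(Y_{t+1}>j)\le s\,\PP(Y_t\ge j+2)+(1-s)\,\PP(Y_t\ge j)\le sr^{j+1}+(1-s)r^{j-1}=r^j. \]
If $j$ has the other parity, then $\PP(Y_{t+1}>j)=\PP(Y_{t+1}>j+1)\le r^{j+1}$.

(b) Applying (a) to $\pm d_t-L+1$ gives $\PP(|d_t|\ge L+j)\le2r^j$ for $t\ge m$. Let $z=L+j\le k+1$ and $t'=\min(t,2k+2-z)\ge m$. We claim that $D_t\ge z$ implies $|d_{t'}|\ge z$. If $\tau\le t'$, the winner has at least $k+1$ points at time $t'$, and so leads by at least $z$. If $\tau>t'$, then $D_t\ge z$ forces $t'=t$, because a gap of $z$ is impossible in a game that has lasted more than $2k+2-z$ points. Hence $\PP(D_t\ge L+j)\le2r^j$, and we sum over $j\ge1$.
\end{proof}

In the next lemma $V$ is the function from the proof of Theorem 1, and $W(h)$ is $A$'s conditional probability of winning under $R$ after history $h$.

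\begin{lemma}
Suppose that from some time $m\le k$ onward, $R$ is a capped rule with caps determined by $h_m$. Let $\sigma$ be the first time at which the game is undecided and the next serve is an excess serve, with $\sigma=\infty$ if there is none. Then $\sigma\ge m$ and
\[ Pr_R-Pr_{SR}=\E\left[W(h_\sigma)-V(h_\sigma);\ \sigma<\infty\right]. \]
If $B$ serves at time $\sigma$, then from that time on, as long as $A$ has not won, she serves only when $d_t\ge L_A(t)$. The corresponding statement holds if $A$ serves at time $\sigma$.
\end{lemma}

\begin{proof}
An excess serve needs at least $k$ earlier serves, so $\sigma\ge m$. By the proof of Theorem 1, $V(h_t)$ stopped at $\sigma$ is a martingale, and so is $W(h_t)$. The two agree at time $N$, which gives the formula. If $B$ serves at time $\sigma$, then $x_t\le k\le b_t$ from then until $A$ wins, so only the cap can give her the serve. If $A$ serves at time $\sigma$, then $x_t-b_t=a_t-y_t\ge1$ until $B$ wins, so only the cap can give him the serve.
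\end{proof}

\begin{proof}[Proof of Theorem 2]
The two outcomes of a point lead to states that differ only in $x$, so Lemma 1 gives strategy-proofness. Lemma 2(b), with $m=0$, gives the bound on the peak gap.

Suppose that $B$ serves at time $\sigma$, so that $d_\sigma\ge L$. By Lemma 3, $A$ then serves whenever $d_t<L$ until he has won, and we may assume that he does so afterward too. Lemma 2(a), applied to $L-d_t$, shows that $d_N<0$ has conditional probability at most $r^L$. It gives the same bound if $A$ serves every remaining point. Thus $W(h_\sigma)$ and $V(h_\sigma)$ both lie in $[1-r^L,1]$. Similarly, both lie in $[0,r^L]$ if $A$ serves at time $\sigma$. Lemma 3 completes the proof.
\end{proof}

\subsection{Theorem 3(a): Rules That Attain the Bounds}

Let $g=\lfloor(k/\lambda)^{1/5}\rfloor$, $\delta=1/g$, $J=\lceil\lambda g^3\rceil$, and $m=Jg$. Then $g\to\infty$ and $m=o(k)$. We take $k$ to be large throughout.

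The \emph{opening} consists of $J$ blocks of $g$ points. In each block, $A$ serves the first point and $B$ the second; call these points \emph{probes}. On the other points, $A$ serves if $d_t\le0$ and $B$ serves if $d_t>0$. Let $\hat p$ and $\hat q$ be the fractions of their probes that $A$ and $B$ hold. We define two versions of the rule by setting
\begin{align*}
&\alpha=\hat q-3\delta,\quad \beta=\hat p-3\delta &&\text{(strategy-proof version),}\\
&\alpha=\beta=\max(\hat p,\hat q)-3\delta &&\text{(unrestricted version).}
\end{align*}
The rule will treat $\alpha$ as $A$'s serving strength and $\beta$ as $B$'s. In the first version, each player is thus credited with the \emph{opponent's} strength.

Let $U_z(T,d)$ be the probability that a walk started at $d$, with independent steps $+1$ (probability $z$) and $-1$, is negative after $T$ steps. It is nonincreasing in $z$ and in $d$. After the opening we use a capped rule. If $\alpha\le\frac12$, put $L_A(t)=\infty$. Otherwise, with $T=N-t$, let $L_A(t)$ be the least $d\ge1$ such that
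\begin{equation}\label{safe}
U_\alpha(T-1,d-1)\le\frac{\eps}{4T^2}.
\end{equation}
Define $L_B(t)$ from $\beta$ in the same way.

\begin{lemma}
The first version is strategy-proof whenever $p+q\ge1$.
\end{lemma}

\begin{proof}
Lemma 1 covers the points after the opening. The caps $L_A$ are nonincreasing in $\hat q$, and the caps $L_B$ are nonincreasing in $\hat p$. So, by Lemma 1, $A$'s win probability at time $m$ is a nondecreasing function of four numbers: $x$, $b$, the number of his own probes that he has won, and the number of $B$'s probes that he has won.

This monotonicity passes backward through the opening. At a probe the server is fixed. At any other point the server depends only on $t$ and $x$, and raising $x$ can only move the serve from $A$ to $B$, in which case \eqref{switch} applies. Winning a point leaves $A$ with all four numbers at least as large as losing it does.
\end{proof}

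\begin{lemma}
Both versions are $\eps$-neutral for large $k$.
\end{lemma}

\begin{proof}
Let $0<p,q<1$ be arbitrary. Let $F_0$ be the event that $|\hat p-p|\le\delta$ and $|\hat q-q|\le\delta$. Let $F_1$ be the event that, for each player and each $j\le k+1$, the number of holds in the first $j$ serves is within $\delta k/2$ of its mean. By Hoeffding's inequality,
\[ \PP(F_0^c)\le4e^{-2\lambda g}\qquad\text{and}\qquad\PP(F_1^c)\le4e^{-\delta^2k/4}\le4e^{-\lambda g^3/4}. \]
Both bounds are $o(\eps)$, uniformly in $p$ and $q$.

Suppose that $B$ serves at the time $\sigma$ of Lemma 3. Then $b_\sigma=k$, $a_\sigma\le k$, and $d_\sigma\ge L_A(\sigma)\ge1$, so $\alpha>\frac12$. We claim that $\alpha\le p$ on $F_0\cap F_1$. Otherwise $\alpha=\hat q-3\delta$ in either version, so $q\ge\alpha+2\delta$, and
\[ d_\sigma\le(2p-1)a_\sigma-(2q-1)k+2\delta k\le(2\alpha-1)k-(2\alpha-1+4\delta)k+2\delta k<0, \]
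a contradiction.

Now condition on a history $h_\sigma$ at which $B$ serves and $\alpha\le p$. If $A$ loses, consider $B$'s last serve among the $N$ points, made at time $t=N-T$. By Lemma 3, $d_t\ge L_A(t)$. After that point $A$ led by at least $L_A(t)-1$, served the remaining $T-1$ points, and lost. For each $T$ this has probability at most $\eps/(4T^2)$, by \eqref{safe}. Summing over $T$ gives $1-W(h_\sigma)\le\eps/2$. Also $1-V(h_\sigma)=U_p(N-\sigma,d_\sigma)\le\eps/4$, again by \eqref{safe}. Hence $|W(h_\sigma)-V(h_\sigma)|\le\eps/2$.

If $A$ serves at time $\sigma$, then $a_\sigma=k+1$ and $b_\sigma<k$, and the same argument applies with $\beta$ and $q$. By Lemma 3, $|Pr_R-Pr_{SR}|\le\eps/2+\PP(F_0^c)+\PP(F_1^c)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem 3(a)]
It remains to bound $\PG$ and $\EM$. Fix $p,q\in(\frac12,1)$; constants may depend on them.

\emph{The opening.} Choose $\theta>0$ with $\phi=se^{-\theta}+(1-s)e^\theta<1$, and let $\mu_t=\E e^{\theta|d_t|}$. At a probe, $\mu_{t+1}\le e^\theta\mu_t$. At any other point of the opening, $\mu_{t+1}\le\phi\mu_t+e^\theta$. For large $k$ we have $e^{2\theta}\phi^{g-2}\le\frac12$, so $\mu_t$ stays bounded. Thus $\E|d_t|=O(1)$ for $t\le m$.

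\emph{The caps.} Since $\lambda g\ge\frac12k^{1/5}$, we have $\PP(F_0^c)=o(1/k)$. Gaps are at most $k+1$, so we may restrict attention to $F_0$, which is determined at time $m$. On $F_0$, in either version, $\alpha$ and $\beta$ are at least $u'=u-4\delta$. By Hoeffding's inequality, $U_{u'}(T-1,0)$ decays exponentially in $T$. So there is a constant $C$ such that both caps equal 1 whenever $T\ge C\lambda$.

Let $i_t=k+1-x_t$ and $j_t=k+1-y_t$ be the numbers of points the players still need, so that $d_t=j_t-i_t$. For $d\ge1$ and $v\ge1$ we claim that
\begin{equation}\label{lundberg}
U_{u'}(T-1,d-1)\le\exp\big(-\kappa(u',v)(j-vi)\big).
\end{equation}
The left side is the probability that $B$ gets $j-1$ points before $A$ gets $i$, if $A$ always serves and holds with probability $u'$. It is zero if $i\le0$. Otherwise, let $S$ be $B$'s new points minus $v$ times $A$'s new points. By \eqref{kappa}, $\exp(\kappa(u',v)S)$ is a martingale. If $B$ gets there first, $S$ reaches at least $(j-1)-v(i-1)\ge j-vi$. The maximal inequality for nonnegative martingales gives \eqref{lundberg}.

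For $v\in\{1,w\}$ put
\[ H_v=\left\lceil\frac{\log(4C^2\lambda^2/\eps)}{\kappa(u',v)}\right\rceil=(1+o(1))\frac{\lambda}{\kappa(u,v)}. \]
By \eqref{safe} and \eqref{lundberg}, after the opening $B$ serves whenever $d_t\ge1$ and $j_t-vi_t\ge H_v$. The same holds with the players interchanged.

\emph{The peak gap.} Take $v=1$ and apply Lemma 2(b) with $L=\max(H_1,|d_m|)$. Together with the bound for the opening, this gives
\begin{equation}\label{gap}
\E(D_t-H_1)^+=O(1)\qquad\text{uniformly in }t\le N.
\end{equation}
Hence $\PG\le H_1+O(1)$.

\emph{The margin.} Let $T_1=\lceil2H_1(w+1)/(w-1)\rceil=O(\lambda)$ and $t_1=N-T_1\ge m$. If $\tau\le t_1$, then $M>2H_1$, so $M\le2(M-H_1)^+$. By \eqref{gap} this case contributes $O(1)$ to $\EM$. If $\tau>t_1$, consider
\[ Z_t=j_t-wi_t=\tfrac12\left[(w+1)d_t-(w-1)(N-t+1)\right],\qquad t_1\le t\le\tau. \]
By the choice of $T_1$, $Z_{t_1}\le\frac12(w+1)(D_{t_1}-H_1)^+$. The steps of $Z$ are $-1$ and $+w$. Whenever $Z_t\ge H_w$, $B$ serves, and the expected step is $w(1-q)-q\le0$.

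Let $\xi$ be the martingale part of $Z$, started from zero at $t_1$ and stopped at $\tau$. Looking at the last time, if any, at which $Z_t<H_w$, we find that
\[ Z_\tau\le\max(H_w+w,\,Z_{t_1})+2\max_t|\xi_t|. \]
Doob's inequality gives $\E\max_t|\xi_t|=O(\sqrt\lambda)$. If $A$ wins, then $M=Z_\tau$, and the case in which $B$ wins is symmetric. Therefore $\E(M-H_w)^+=O(\sqrt\lambda)$, and $\EM\le H_w+O(\sqrt\lambda)$.
\end{proof}

\subsection{Theorem 3(b): No Rule Does Better}

The hypotheses are unchanged if the players' names are interchanged, so assume that $p\ge q=s$. We work with a strength $z$. If $p>q$ and the rules are strategy-proof, let $z$ be any number in $(q,p]$. In all other cases let $z=p$.

Fix $v\in\{1,w\}$ and $0<\eta<1$, and put
\[ \kappa=\kappa(z,v),\qquad f=(1-z)e^\kappa,\qquad\gamma=f-v(1-f). \]
By \eqref{kappa}, $1-f=ze^{-v\kappa}$. The number $\gamma$ is the slope of the left side of \eqref{kappa} at its positive root. So $\gamma>0$, and hence $\frac12<f<1$. Let
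\[ T=\left\lfloor\frac{(1-\eta)\lambda}{\kappa\gamma}\right\rfloor,\qquad t=N-T,\qquad d^*=(2f-1)T. \]
We will show that the lead at time $t$ exceeds $d^*$ with probability tending to one.

The function $K(\varphi)=\varphi\log\frac{\varphi}{1-z}+(1-\varphi)\log\frac{1-\varphi}{z}$ is convex, and $K(1-f)\le K(f)=\kappa\gamma$. So $K\le\kappa\gamma$ on $[1-f,f]$. Let $S_T$ be a sum of $T$ independent steps $\pm1$, each equal to $+1$ with the same probability $z+o(1)$. Stirling's formula gives
\begin{equation}\label{stirling}
\PP(S_T=n)\ge e^{-\kappa\gamma T-o(T)}=\eps^{1-\eta+o(1)},
\end{equation}
uniformly over integers $n$ of the parity of $T$ with $|n|\le d^*+3$.

\begin{lemma}
If $p>q$, then $\PP(d_t\le d^*)\to0$.
\end{lemma}

\begin{proof}
Let $W(h)$ be $A$'s probability of winning from history $h$ when the skills are $(z,q)$. By the Fact and Hoeffding's inequality, $1-\Acc_{SR}(z,q)$ is exponentially small in $k$, and so it is $o(\eps)$. Hence, for large $k$,
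\[ 1-W(h_0)\le2\big(1-\Acc_R(z,q)\big)\le3\eps. \]

Now let the history be generated with the true skills $(p,q)$. When $B$ serves, the expected change in $W$ is zero. When $A$ serves, it is $p-z$ times the difference between the values of $W$ after a hold and after a fault. This is zero if $z=p$, and it is nonnegative if the rule is strategy-proof at $(z,q)$. In either case $\E[1-W(h_t)]\le3\eps$.

With skills $(z,q)$, $A$ wins each point with probability at most $z$, whoever serves. Therefore $1-W(h_t)\ge U_z(T,d_t)$. By \eqref{stirling}, this is at least $\eps^{1-\eta+o(1)}$ when $d_t\le d^*$. It follows that $\PP(d_t\le d^*)\le\eps^{\eta+o(1)}$.
\end{proof}

\begin{lemma}
If $p=q=s$ and $\lambda=o(\sqrt k)$, then $\PP(|d_t|\le d^*)\to0$.
\end{lemma}

\begin{proof}
Let $F=\{|d_t|\le d^*\}$ and $\ell_0=\lceil\sqrt k/\lambda\rceil$. Both $T$ and $\ell_0$ are $o(\sqrt k)$.

First suppose that $a_t,b_t\le k+\ell_0$. Since $a_t+b_t=N-T$, both counts are within $T+\ell_0$ of $k$. Let $\Delta$ be the lead that would result from the first $k$ serves of each player. Then $|d_t-\Delta|\le2(T+\ell_0)$, so on $F$ we have $|\Delta|\le3T+2\ell_0$. But $\Delta$ is twice the difference of two independent binomial variables with parameters $k$ and $s$. By the central limit theorem, this part of $F$ has probability $o(1)$.

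Next consider $F_B=F\cap\{b_t>k+\ell_0\}$. Put $s'=s+k^{-1/2}$ and apply Theorem 1 at $(s',s)$. There $1-\rho$ is of order $k^{-1/2}$, so $1-\rho^\ell$ is at least a positive constant times $1/\lambda$ for $\ell\ge\ell_0$. All terms in \eqref{loss} are nonnegative, and the rule is $\eps$-accurate. Hence
\begin{equation}\label{budget}
\sum_{\ell\ge\ell_0}\left[X^B_\ell(s',s)+X^A_\ell(s,s')\right]=O(\lambda\eps).
\end{equation}

Let $\PP'$ denote probability with skills $(s',s)$. When $B$ makes her serve of order $\ell$, imagine a second game in which this point is discarded and $A$ serves all later points, using his results drawn in advance. By definition, $X^B_\ell(s',s)$ is the $\PP'$-probability that she makes this serve and the imagined game finishes at $(k,k)$.

If $b_t=k+\ell+1$, that serve was her last among the first $t$ points. So the two games agree through time $t$, apart from the discarded point. The imagined lead is then $d_t\pm1$, which has the parity of $T$, and $T$ fresh serves by $A$ remain. By \eqref{stirling},
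\[ X^B_\ell(s',s)\ge\PP'\big(F\cap\{b_t=k+\ell+1\}\big)\,\eps^{1-\eta+o(1)}, \]
uniformly in $\ell$. Summing over $\ell\ge\ell_0$ and using \eqref{budget} gives $\PP'(F_B)\le\eps^{\eta+o(1)}$.

The likelihood ratio $d\PP/d\PP'$ of a history has one factor for each serve by $A$. Under $\PP'$, each factor has conditional second moment $1+1/(ks'(1-s'))$. There are at most $N$ factors, so the ratio has bounded second moment. By the Cauchy--Schwarz inequality, $\PP(F_B)=O(\PP'(F_B)^{1/2})\to0$.

The event $F\cap\{a_t>k+\ell_0\}$ is handled in the same way, using skills $(s,s')$ and the terms $X^A_\ell(s,s')$ in \eqref{budget}.
\end{proof}

\begin{proof}[Proof of Theorem 3(b)]
By Lemmas 6 and 7, with probability tending to one, a player leads by more than $d^*$ at time $t$, and the opponent has probability at most $s$ of winning each later point. If the game has already ended, then $D_t=M>T\ge\gamma T$. Suppose that it has not.

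For $v=1$ we have $d^*=\gamma T$, so $D_t>\gamma T$. For $v=w$, the leader needs $i\le(1-f)T+\frac12$ more points, and the opponent needs $j\ge fT$. The expected number of points that the opponent scores before the leader scores $i$ is at most $is/(1-s)=wi$. The margin is at least $j$ minus the opponent's further points, whoever wins. So its conditional expectation is at least $j-wi\ge\gamma T-w$.

Since $\gamma T=(1-\eta+o(1))\lambda/\kappa(z,v)$, we obtain
\[ \liminf\frac{\PG}{\lambda}\ge\frac{1-\eta}{\kappa(z,1)}\qquad\text{and}\qquad\liminf\frac{\EM}{\lambda}\ge\frac{1-\eta}{\kappa(z,w)}. \]
Let $\eta\to0$. In the strategy-proof case with $p>q$, also let $z$ decrease to $q$.
\end{proof}

\subsection{Theorem 4: Admissibility of the Balanced Design}

\begin{proof}
Let $k=n-1$. By the Fact, the balanced design for $N=2n-1$ is correct with probability $\Acc_{SR}$. So is the balanced design for $N=2n$. Indeed, draw $n$ results for each treatment. If the success counts differ, both designs select the larger. Given that the counts are equal, the data are symmetric in the two treatments, and both designs select each with probability $\frac12$.

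\emph{Odd $N$.} Suppose that a design is at least as good as the balanced one for all $p\ne q$. We may assume that it takes exactly $N$ observations, by adding some that it ignores. Take $p>\frac12$ and $q=1-p$. Then $A$ wins each point with probability $p$, whichever treatment is observed, and the likelihood ratio of a history between $(p,q)$ and $(q,p)$ is $(p/q)^{d_N}$. Since $d_N\ne0$, the average of the two probabilities of correct selection is maximized only by selecting the treatment with more points. That maximum is $\Acc_{SR}(p,q)$.

The design must therefore select the treatment with more points, with probability one. The possible histories do not depend on $(p,q)$, so this is true for all $(p,q)$, and the design is a serving rule. By Theorem 1, the average of its probabilities of correct selection at $(p,q)$ and $(q,p)$ is at most $\Acc_{SR}$. Neither is smaller than $\Acc_{SR}$, so neither is larger.

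\emph{Even $N=2n\ge4$.} Let $p>q$ be the two success probabilities, and put $\mu=pq$ and $\nu=(1-p)(1-q)$. Call the first server $A$. If the design of Section 5 always selected the treatment that first reached $n$ points, it would be correct with probability $\Acc_{SR}=\Acc_{CR}$. It departs from this default only at a score of $n$--$n$.

At that score, $A$'s holds minus $B$'s holds equals $A$'s faults minus $B$'s faults. This common difference is 0 or 1, because the serve changes at every fault under \textit{SR} and at every hold under \textit{CR}. If it is 0, the success rates are equal and the default stands. If it is 1, then $B$ is due to serve next. Say that she has $i$ holds and $j$ faults, where $i+j=n-1$, so that $A$ has $i+1$ and $j+1$. Her success rate is higher than his if $i>j$ and lower if $i<j$.

Under \textit{SR}, $B$ won the last point, so the default is $A$, and the design switches to $B$ when $i>j$. Averaging over the choice of first server, each such history changes the probability of correct selection by
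\[ \tfrac12\left[q(1-q)-p(1-p)\right]\mu^i\nu^j=\tfrac12(p-q)(p+q-1)\mu^i\nu^j. \]
Under \textit{CR}, $B$ lost the last point, so the default is $B$, and the design switches to $A$ when $i<j$. Each such history contributes the same expression with the opposite sign.

Let $c_{ij}$ be the number of these tied histories of type $(i,j)$ under \textit{SR}. Interchanging holds and faults matches them with the histories of type $(j,i)$ under \textit{CR}. The total gain is therefore
\[ \tfrac14(p-q)(p+q-1)\sum_{\substack{i+j=n-1\\ i>j}}c_{ij}\left(\mu^i\nu^j-\mu^j\nu^i\right). \]
Each difference in the sum has the sign of $\mu-\nu=p+q-1$. Also $c_{n-1,0}\ge1$, since $A$ may hold $n$ times and fault once, after which $B$ holds $n-1$ times. So the gain is zero when $p+q=1$ and positive otherwise.
\end{proof}

\end{document}
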